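# THE PRICE OF A STABLE SPLIT: SHARP LIMITS FOR HISTORY-INDEPENDENT DATA SPLITTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hilbert stratification splits $n$ points of $[0,1]^d$ so that the training and test averages of a Lipschitz summary differ by $O(n^{-1-2/d})$ in mean square. Inserting one observation can, however, move a constant fraction of the others across the split. We determine how far this instability can be reduced by rules that use only the current data set and a random seed, and that test on a fixed fraction $\rho\le1/2$ of the data, up to rounding. For fixed $d\ge3$, the least worst-case expected number of reassignments per insertion at the Hilbert rate is
$$\{2\rho(1-\rho)+o(1)\}\,\frac{\log\log n}{\log(d/2)}.$$
Under a bounded reassignment budget, the optimal exponent is a step function of the budget for every fixed $d\ge2$. If the budget lies strictly between $L$ and $L+1$ times $2\rho(1-\rho)$, with $L\ge1$ an integer, the optimal mean squared discrepancy has order $n^{-2+1/s_L}$, where $s_L=\sum_{i=0}^{L-1}(2/d)^i$. The lower bounds already hold for uniformly sampled data. An explicit unbiased rule achieves the matching upper bounds on every data set.

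## 1 INTRODUCTION

A train–test split is often used for longer than the data set stays unchanged. Records are added or withdrawn, and the split is computed again. If an old training observation enters the new test set, every model fitted to the earlier release has seen part of its test data.

Representative splits, such as SPlit (Joseph & Vakayil, 2022) and Twinning (Vakayil & Joseph, 2022), make the assignment of each observation depend on the others. Hilbert Split (Anonymous, 2026) quantifies the benefit. Its randomized design lowers the mean squared difference between Lipschitz averages from order $n^{-1}$ to order $n^{-1-2/d}$. We ask how much of this gain is compatible with stability under revision. Two objectives are involved.

1. **Balance.** Training and test averages of each fixed Lipschitz summary should be close.
2. **Low churn.** Inserting or deleting one observation should reassign few of the others.

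We study rules that are *history independent*: the split is determined by the current data set and a seed. Such a split can be regenerated from a release alone, and it retains no trace of deleted records.

Randomized Hilbert stratification has linear churn. For $d\ge3$, we reduce the churn to order $\log\log n$ at the same error rate. We also prove that no history-independent rule does better, even in the leading constant. For bounded churn and $d\ge2$, we find the optimal error up to constant factors at every budget that is not a multiple of $2\rho(1-\rho)$. The exponent improves only when the budget passes such a multiple.

The obstruction is integrality. A new observation entitles each region containing it to $\rho$ additional test points, whereas the actual increase is an integer. Low churn makes this rounding error predictable in a small region. Balance makes it unpredictable in a sufficiently larger one. The two errors must therefore often differ, which requires a reassignment between the two boundaries.

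Earlier work treats balance and stability largely separately. Hilbert-ordered variance bounds were developed by He & Owen (2016), Gerber et al. (2019), and Li et al. (2022). Anonymous (2026) proves optimality of the exponent among scalar orderings, and Cytrynbaum (2026) among all designs with assignment probability one half. On the stability side, we use history independence (Naor & Teague, 2001) and the permanent random numbers of survey sampling (Ohlsson, 1995). Churn is a form of algorithmic sensitivity (Varma & Yoshida, 2021).

The closest algorithmic results concern other allocation problems: memoryless task assignment (Berger et al., 2022) and history-independent load balancing, for which Bender et al. (2026) obtain a doubly logarithmic upper bound on recourse. Online and dynamic balancing methods (Alweiss et al., 2021; Gupta et al., 2022; Zhao & Zhou, 2022) use the update history and lie outside our model. Our lower bound builds on the principle that a stabilizing, nondegenerate insertion cost forces large variance (Penrose & Yukich, 2001), and on the viewpoint of noise sensitivity (Benjamini et al., 1999). The new step is to charge an exact amount of churn to each of many spatial scales. We know of no earlier sharp trade-off between churn and Lipschitz balance.

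Section 2 states the main results. Section 3 describes the geometry behind the lower bound, and section 4 gives the matching algorithm. All proofs are in appendix A.

## 2 STATISTICAL LIMITS OF STABLE SPLITTING

Fix $d\ge2$ and $\rho\in(0,1/2]$, and put
$$\beta=2/d,\qquad \kappa_\rho=2\rho(1-\rho),\qquad s_L=\sum_{i=0}^{L-1}\beta^i,\qquad s_0=0.$$
A *data set* is a finite set $S\subset[0,1]^d$ of points with rational coordinates. This domain is countable, so a seed can attach independent random numbers to all possible observations. The coordinates, for example selected predictors and a response, are held fixed across revisions.

A *rule* assigns to every data set a test set $T(S)=T(S,\omega)\subseteq S$, measurable in a random seed $\omega$, such that
$$\big|\,|T(S)|-\rho|S|\,\big|<1. \tag{1}$$
The training set is $R(S)=S\setminus T(S)$. We impose no restriction on computation, locality, or inclusion probabilities.

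The number of observations reassigned by a point $z$ is
$$\chi_z(S)=\big|\{T(S\cup\{z\})\,\triangle\,T(S\setminus\{z\})\}\setminus\{z\}\big|.$$
Let $\Phi_d$ be the set of one-Lipschitz maps $[0,1]^d\to[0,1]$, and write $\bar\phi_A$ for the average of $\phi$ over $A$. With expectations over the seed, define
$$\mathrm{Churn}_n=\sup_{\substack{n/2\le|S|\le n-1\\ z\notin S}}\mathbb E\chi_z(S),\qquad 
\mathrm{Err}_n=\sup_{\substack{n/2\le|S|\le n\\ \phi\in\Phi_d}}\mathbb E\big(\bar\phi_{T(S)}-\bar\phi_{R(S)}\big)^2 .$$
Throughout, $n$ is large, and implied constants may depend on the fixed parameters.

The randomized design of Anonymous (2026) sorts the data in Hilbert order, cuts after ranks $\lfloor b|S|/m\rfloor$, and draws one test point independently and uniformly from each of the $m$ strata. No choice of shared randomness makes it stable.

**Proposition 2.1** (Hilbert stratification)**.** *Let $1/\rho$ be an integer, let $|S|=m/\rho$, and let $z$ precede $S$ in Hilbert order. Under every coupling of the randomized Hilbert designs on $S$ and $S\cup\{z\}$, both with test size $m$,*
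$$\mathbb E\chi_z(S)\ge\kappa_\rho(m-2).$$

### 2.1 BOUNDED CHURN

**Theorem 2.2** (Optimal error under a bounded budget)**.** *Fix an integer $L\ge1$ and a budget $\kappa$ with $L\kappa_\rho<\kappa<(L+1)\kappa_\rho$. Then*
$$\inf\{\mathrm{Err}_n:\ \mathrm{Churn}_n\le\kappa\}\ \asymp\ n^{-2+1/s_L}, \tag{2}$$
*where the infimum is over all rules. For fixed $\kappa<\kappa_\rho$ and large $n$, no rule has $\mathrm{Churn}_n\le\kappa$.*

Table 1 lists the first steps. Every fixed budget below $2\kappa_\rho$ leaves the error at least of the order of simple random splitting. No bounded budget reaches the Hilbert exponent.

Table 1: The exponent $e$ in the optimal error $n^{-e}$.

| $\kappa/\kappa_\rho$ | $(1,2)$ | $(2,3)$ | $(3,4)$ | $(4,5)$ | Hilbert rate |
|---|---|---|---|---|---|
| $d=2$ | $1$ | $3/2$ | $5/3$ | $7/4$ | $2$ |
| $d=3$ | $1$ | $7/5$ | $29/19$ | $103/65$ | $5/3$ |
| $d=4$ | $1$ | $4/3$ | $10/7$ | $22/15$ | $3/2$ |

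### 2.2 CHURN AT THE HILBERT RATE

**Theorem 2.3** (Exact asymptotic churn)**.** *Let $d\ge3$. There is a single rule that, for all large $n$, has $\mathrm{Err}_n=O(n^{-1-2/d})$ and*
$$\mathrm{Churn}_n\le\kappa_\rho\frac{\log\log n}{\log(d/2)}+O(\log\log\log n). \tag{3}$$
*Conversely, for each fixed $a>0$, every rule with $\mathrm{Err}_n\le n^{-1-2/d}(\log n)^a$ has*
$$\mathrm{Churn}_n\ge\kappa_\rho\frac{\log\log n}{\log(d/2)}-O(\log\log\log n). \tag{4}$$

The plane, which corresponds to one predictor and a response, is much more expensive.

**Theorem 2.4** (Dimension two)**.** *Let $d=2$ and fix $a>0$. Every rule with $\mathrm{Err}_n\le n^{-2}(\log n)^a$ has $\mathrm{Churn}_n=\Omega(\log n/\log\log n)$. If $a>1$, this order is attained for each large $n$.*

## 3 GEOMETRY OF AN INSERTION

Encode a split by the signed measure
$$\sigma_S=\sum_{x\in S}\big(\mathbf 1\{x\in T(S)\}-\rho\big)\delta_x .$$
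With $N=|S|$ and $m=|T(S)|$,
$$\sigma_S(\phi)=\frac{m(N-m)}N\big(\bar\phi_T-\bar\phi_R\big)+\sigma_S(1)\bar\phi_S,\qquad|\sigma_S(1)|<1. \tag{5}$$
The effect of a point $z$ is $\xi_z(S)=\sigma_{S\cup\{z\}}-\sigma_{S\setminus\{z\}}$. This measure has mass $-\rho$ or $1-\rho$ at $z$, and mass $\pm1$ at each reassigned point.

### 3.1 UNIFORM DATA AND NESTED NEIGHBORHOODS

Let $G$ be the least power of two with $G\ge n$, and let $\Lambda=\{0,1/G,\dots,1-1/G\}^d$. Give the sites $x\in\Lambda$ independent times $\tau_x\sim\mathrm{Unif}[0,|\Lambda|]$, which the rule does not see. Put $S_t=\{x:\tau_x\le t\}$ and $\lambda=3n/4$. Let $z$ be uniform on $\Lambda$. The times, $z$, and the seed are independent.

The lower bound uses only the following average-case assumptions, in which $v\ge1$:
$$\mathbb E\chi_z(S_t)\le\kappa\quad(5n/8\le t\le\lambda),\qquad \mathbb E\,\sigma_{S_\lambda}(\phi)^2\le v\quad(\phi\in\Phi_d). \tag{6}$$

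Set $K_0=n$. Call $K_1,\dots,K_L$ *admissible* if they are nonnegative integer powers of $2^d$, $K_1\le n/\log n$, and $K_j\ge4^dK_{j+1}$ for $1\le j<L$. We allow $L=0$.

For $1\le j\le L$, partition $[0,1)^d$ into $K_j$ cubes of side $r_j=K_j^{-1/d}$, and let $Q_j(z)$ be the cube containing $z$. Draw independent radii $\theta_j\sim\mathrm{Unif}[r_j,2r_j]$. Let $A_j$ be the closed $\theta_j$-neighborhood of $Q_j(z)$ in the maximum norm. It lies between the balls of radii $r_j$ and $3r_j$ about $z$. Hence, within the unit cube,
$$A_0:=\{z\}\subseteq A_1\subseteq\dots\subseteq A_L\subseteq A_{L+1}:=[0,1]^d.$$
The local rounding errors $q_j(S)=\xi_z(S)(A_j)$ therefore satisfy
$$q_j(S)\in\mathbb Z-\rho,\qquad \sum_{j=1}^{L+1}|q_j(S)-q_{j-1}(S)|\le\chi_z(S). \tag{7}$$
Finally, put $v_j=vK_j^\beta$ for $1\le j\le L$, and $v_{L+1}=1$.

### 3.2 PREDICTABLE AND UNPREDICTABLE ROUNDING

In the next three statements, (6) holds, the scales are admissible, and $C$ depends only on $d$. We try to predict $q_j(S_\lambda)$ from the slightly smaller sample $S_{\lambda-b}$.

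**Lemma 3.1** (Low churn gives predictability)**.** *For $0\le j\le L$ and $1\le b\le n/8$,*
$$\mathbb E|q_j(S_\lambda)-q_j(S_{\lambda-b})|\le C(1+\kappa)\,b/K_j .$$

**Lemma 3.2** (Balance prevents prediction)**.** *Let $1\le j\le L+1$ and $1\le b\le n/8$. If $g\in[-1,1]$ is a function of $z$, $\omega$, $S_{\lambda-b}\setminus\{z\}$, and $(\theta_i)_{i\ne j}$, then*
$$|\mathbb E\{g\,q_j(S_\lambda)\}|\le C\sqrt{v_j/b}.$$

When $v_j\ll b\ll K_{j-1}/(1+\kappa)$, the same smaller sample predicts $q_{j-1}$ and fails to predict $q_j$. Each such pair of scales contributes almost $\kappa_\rho$ to the expected sum in (7).

**Theorem 3.3** (Multiscale lower bound)**.** *Let $0<\eta\le1/8$. If*
$$K_{j-1}\ge(1+\kappa)\,\eta^{-3}v_j\qquad(1\le j\le L+1), \tag{8}$$
*then $\kappa\ge(L+1)(\kappa_\rho-C\eta)$.*

## 4 ALGORITHM OF RESERVE SPLIT

The matching rule rounds the test quota of every cell independently. Each cell withholds a few observations from its children and uses them to absorb the rounding errors.

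### 4.1 NESTED HILBERT CELLS

Choose powers of two $K_1\ge\dots\ge K_L=1$. Divide the range of Hilbert indices into $K_j$ equal intervals, and call their preimages the *cells of level $j$*. By the locality bound $\|H_d(u)-H_d(u')\|_2\le2\sqrt{d+3}\,|u-u'|^{1/d}$ for the Hilbert curve (He & Owen, 2016), these cells have diameter at most
$$\delta_j=2\sqrt{d+3}\,K_j^{-1/d}.$$
The children of a level-$j$ cell are the level-$(j-1)$ cells inside it. Level-one cells have no children.

The seed supplies independent $\mathrm{Unif}[0,1)$ variables: an offset $U_B$ for every cell $B$, and priorities $u_1(x),\dots,u_L(x)$ for every possible observation $x$. The integer reserve sizes $k_2,\dots,k_L\ge1/\rho$ are either fixed or drawn as an independent part of the seed.

### 4.2 WITHHOLDING AND SELECTION

**Algorithm 1** Reserve Split

**Require:** Data set $S$, nested cells, reserve sizes, seed

1. Set $P(B)\leftarrow S$ for the single cell $B$ of level $L$.
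2. For $j=L,\dots,2$ and each cell $B$ of level $j$:
   - For each child $B'$, withhold the $\min\{k_j,|P(B)\cap B'|\}$ points of $P(B)\cap B'$ with smallest $u_j$. Let $P(B')$ contain the remaining points.
   - Let the pool $W(B)$ contain all points just withheld.
3. Set $W(B)\leftarrow P(B)$ for each cell of level one.
4. Set $m(B)\leftarrow\lfloor\rho|P(B)|+U_B\rfloor$ for every cell.
5. Set $w(B)\leftarrow m(B)-\sum_{B'\text{ child of }B}m(B')$ for every cell.
6. **Return** as test set the $w(B)$ points with smallest $u_1$ from every pool $W(B)$.

**Proposition 4.1** (Unbiasedness and concentration)**.** *Algorithm 1 defines a rule, and every observation is tested with probability $\rho$. Suppose all reserve sizes are at most $k$ and $|S|\le n=K_0$. Put*
$$V=\tfrac14+(d+3)(k+1)\sum_{j=1}^LK_{j-1}K_j^{-\beta}. \tag{9}$$
*Then, for $\phi\in\Phi_d$ and $t>0$,*
$$\mathbb E\sigma_S(\phi)^2\le V,\qquad \mathbb P\{|\sigma_S(\phi)|\ge t\}\le2e^{-t^2/(2V)}.$$

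**Proposition 4.2** (Churn)**.** *Let $S$ be any data set and $z\notin S$.*

*(i) If every $k_j=\lceil1/\rho\rceil$, then $\mathbb E\chi_z(S)\le L\kappa_\rho+2(1+\log L)$.*

*(ii) If the $k_j$ are independent and uniform on $\{2^i\lceil1/\rho\rceil:0\le i<D\}$, then $\mathbb E\chi_z(S)\le L\kappa_\rho+4L/D$.*

The ratios $K_{j-1}K_j^{-\beta}$ govern both (8) and (9), and each scale costs $\kappa_\rho$ in both arguments. This is why the bounds match.

## 5 CONCLUSION

For $d\ge3$, the variance rate of Hilbert stratification can be kept while its churn falls from linear to doubly logarithmic. Within history-independent rules, the resulting churn is optimal including its leading constant. Bounded churn always costs a polynomial factor in error, with an exponent that changes in discrete steps.

We have not determined the optimal error at budgets exactly equal to $L\kappa_\rho$ for $L\ge2$, or the optimal churn in theorem 2.4 when $a\le1$. Our results also do not address the geometric separation objective of Hilbert Split.

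## AI USE STATEMENT

An AI system developed the results and wrote this manuscript.

## REPRODUCIBILITY STATEMENT

The results are theoretical and use no experiments. Section 4 specifies the algorithm. Appendix A gives the proofs and all parameter choices.

## A PROOFS

### A.1 INSTABILITY OF HILBERT STRATIFICATION

*Proof of proposition 2.1.* Put $\ell=1/\rho$. After the insertion, the cut points are $\lfloor b(\ell m+1)/m\rfloor=b\ell$ for $b<m$. For $2\le b\le m-1$, the new stratum $b$ therefore consists of the old ranks $(b-1)\ell,\dots,b\ell-1$.

Let $I_b$ indicate that old rank $b\ell$ was tested. These indicators are independent Bernoulli$(\rho)$ variables. The new stratum contains $1+I_{b-1}-I_b$ old test points and exactly one new test point. It thus contains a reassigned point whenever $I_{b-1}\ne I_b$, which has probability $\kappa_\rho$. Sum over $b$. □

### A.2 PREDICTABILITY

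*Proof of lemma 3.1.* Write $S=S_\lambda$ and $S^-=S_{\lambda-b}$, and let $\nu=|\sigma_S-\sigma_{S^-}|$ be the total variation measure. Inserting the sites in time order gives
$$\sigma_S-\sigma_{S^-}=\sum_{y:\ \lambda-b<\tau_y\le\lambda}\xi_y(S_{\tau_y}).$$
For fixed $t$, the measure $\xi_y(S_t)$ is independent of $\tau_y$ and has total variation at most $1+\chi_y(S_t)$. Hence
$$\mathbb E\nu(\Lambda)\le\int_{\lambda-b}^\lambda\{1+\mathbb E\chi_z(S_t)\}\,dt\le(1+\kappa)b. \tag{10}$$

Let $\mathcal N(y)$ be the closed maximum-norm ball about $y$ of radius $3r_j$, or $\{y\}$ if $j=0$. Conditional on $y\in S^-$, the pair $(S,S^-)$ has the law of $(S\cup\{y\},S^-\cup\{y\})$. Conditional on $y\notin S$, it has the law of $(S\setminus\{y\},S^-\setminus\{y\})$. The first event has probability $(\lambda-b)/|\Lambda|$, and the second has probability at least $1/2$. Since $A_j\subseteq\mathcal N(z)$,
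$$\begin{aligned}
\mathbb E|q_j(S)-q_j(S^-)|
&\le\frac1{|\Lambda|}\sum_{y\in\Lambda}\Big(\mathbb E[\nu(\mathcal N(y))\mid y\in S^-]+\mathbb E[\nu(\mathcal N(y))\mid y\notin S]\Big)\\
&\le\mathbb E\sum_{x\in\Lambda}\nu(\{x\})\left\{\frac{|S^-\cap\mathcal N(x)|}{\lambda-b}+\frac{2|\Lambda\cap\mathcal N(x)|}{|\Lambda|}\right\}.
\end{aligned} \tag{11}$$
For $j=0$, the expression in braces is at most $C/n$, and (10) finishes the proof.

For $j\ge1$, we have $|\Lambda\cap\mathcal N(x)|\le7^d|\Lambda|/K_j$. Thus $|S^-\cap\mathcal N(x)|$ is binomial with mean at most $7^dn/K_j$. A binomial variable exceeds $t$ with probability at most $2^{-t}$ when $t$ is at least six times its mean. Moreover, $n/K_j\ge\log n$ and $|\Lambda|\le(2n)^d$.

For sufficiently large $C$, a union bound therefore shows that all these counts are at most $Cn/K_j$, except with probability $|\Lambda|^{-2}$. Outside the exceptional event, the braces in (11) are at most $C/K_j$. The exceptional event contributes $O(1/n)$, because $\nu(\Lambda)\le|\Lambda|$ and the braces are always $O(|\Lambda|/n)$. Now use (10) and $b/K_j\ge1/n$. □

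### A.3 UNPREDICTABILITY

*Proof of lemma 3.2.* First let $j\le L$. For each cube $Q$ of side $r_j$, put
$$\phi_Q(x)=\mathbb P\{\operatorname{dist}_\infty(x,Q)\le\theta_j\}.$$
These functions take values in $[0,1]$ and are $1/r_j$-Lipschitz. Each point lies in at most $6^d$ of their supports. Consequently, for any signs $\varepsilon_Q$,
$$\frac12+\frac{r_j}{2\cdot6^d}\sum_Q\varepsilon_Q\phi_Q\in\Phi_d .$$
Following Bakhvalov (1959), average over independent uniform signs. Equations (1) and (6) give, with $S=S_\lambda$,
$$\sum_Q\mathbb E\,\sigma_S(\phi_Q)^2\le Cv/r_j^2=Cv_j. \tag{12}$$
For $j=L+1$, use the single cube $Q=[0,1]^d$ with $\phi_Q=1$. Then $\mathbb E\sigma_S(\phi_Q)^2\le1=v_j$ by (1), so the final bound in (12) still holds.

Write $g_y$ for the value of $g$ when $z=y$. Since $g$ does not use $\theta_j$,
$$\mathbb E\{gq_j(S)\}=\frac1{|\Lambda|}\sum_Q\sum_{y\in Q\cap\Lambda}\mathbb E\{g_y\,\xi_y(S)(\phi_Q)\}. \tag{13}$$
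Given $S^-=S_{\lambda-b}$, the remaining sites enter $S$ independently with probability $p=b/(|\Lambda|-\lambda+b)\le1/2$. Define
$$Z_Q=\sum_{y\in(Q\cap\Lambda)\setminus S^-}g_y\big(\mathbf 1\{y\in S\}-p\big).$$
Conditional independence gives $\sum_Q\mathbb EZ_Q^2\le p\,\mathbb E|\Lambda\setminus S^-|=b$.

For a Bernoulli$(p)$ variable $I$, we have $\mathbb E\{f(I)(I-p)\}=p(1-p)\{f(1)-f(0)\}$. This is the identity underlying the Margulis–Russo formula (Russo, 1981). Applying it at each site yields
$$\mathbb E\{\sigma_S(\phi_Q)Z_Q\}=p(1-p)\sum_{y\in Q\cap\Lambda}\mathbb E\big[\mathbf 1\{y\notin S^-\}\,g_y\,\xi_y(S)(\phi_Q)\big].$$
Neither $g_y$ nor $\xi_y(S)$ depends on $\tau_y$, and $p\,\mathbb P(y\notin S^-)=b/|\Lambda|$. Summing over $Q$ and using (13), we obtain
$$(1-p)\,b\,\mathbb E\{gq_j(S)\}=\sum_Q\mathbb E\{\sigma_S(\phi_Q)Z_Q\}.$$
By Cauchy–Schwarz and (12), the right side has absolute value at most $C\sqrt{v_jb}$. □

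### A.4 THE MULTISCALE LOWER BOUND

*Proof of theorem 3.3.* Write $q_j=q_j(S_\lambda)$ and set $b_j=v_j/\eta^2$. By (8),
$$1\le b_j\le\eta K_{j-1}/(1+\kappa)\le n/8.$$
Lemma 3.2 with $g=1$ and $b=b_j$ gives $|\mathbb Eq_j|\le C\eta$ for $j\ge1$. This also holds for $j=0$, because $\lambda\,\mathbb Eq_0=\mathbb E\sigma_{S_\lambda}(1)$ and $n\ge\eta^{-3}$.

The affine function $\kappa_\rho+(1-2\rho)q$ agrees with $|q|$ at $q=-\rho$ and $q=1-\rho$. By convexity, it is at most $|q|$ at every point of $\mathbb Z-\rho$. Therefore
$$\mathbb E|q_j|\ge\kappa_\rho-C\eta\qquad(0\le j\le L). \tag{14}$$

Fix $1\le j\le L+1$. Put $q^-=q_{j-1}(S_{\lambda-b_j})$ and $g=\operatorname{sign}(q^-)$. Lemma 3.1 gives $\mathbb E|q_{j-1}-q^-|\le C\eta$. The variable $g$ depends only on $z$, $\omega$, $S_{\lambda-b_j}\setminus\{z\}$, and, if $j\geq 2$, $\theta_{j-1}$. Thus lemma 3.2 gives $|\mathbb E(gq_j)|\le C\eta$. Together with (14), these bounds imply
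$$\begin{aligned}
\mathbb E|q_j-q_{j-1}|&\ge\mathbb E(gq_{j-1})-\mathbb E(gq_j)\\
&\ge\mathbb E|q_{j-1}|-2\,\mathbb E|q_{j-1}-q^-|-|\mathbb E(gq_j)|\\
&\ge\kappa_\rho-C\eta .
\end{aligned}$$
Sum over $j$ and apply (7) and (6). □

### A.5 UNBIASEDNESS AND CONCENTRATION

*Proof of proposition 4.1.* Condition on the reserve sizes and on $u_2,\dots,u_L$. This fixes the sets $P(B)$ and the pools, which partition $S$. The errors
$$e(B)=m(B)-\rho|P(B)|$$
are independent and centered. Each satisfies $|e(B)|<1$, ranges over an interval of length at most one, and vanishes if $P(B)$ is empty.

Every child $B'$ with $P(B')\ne\varnothing$ contributes at least $1/\rho$ points to $W(B)$. Hence $\sum_{B'}|e(B')|\le\rho|W(B)|$. Since $2\rho\le1$,
$$w(B)=\Big\lfloor\rho|W(B)|-\sum_{B'}e(B')+U_B\Big\rfloor\in\{0,\dots,|W(B)|\}.$$
The selection is therefore feasible. The numbers $w(B)$ sum to $m(B_*)$, where $B_*$ is the level-$L$ cell, which proves (1). Also $\mathbb Ew(B)=\rho|W(B)|$. Selection within each pool is uniform, so every inclusion probability is $\rho$.

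Restrict attention to cells with $P(B)\ne\varnothing$, whose pools are nonempty. Write $\operatorname{pa}(B)$ for the parent of $B$. The identity $w(B)-\rho|W(B)|=e(B)-\sum_{B'}e(B')$ gives
$$\begin{aligned}
\sigma_S(\phi)={}&\sum_B\sum_{x\in T\cap W(B)}\{\phi(x)-\bar\phi_{W(B)}\}\\
&+\sum_{B\ne B_*}e(B)\{\bar\phi_{W(B)}-\bar\phi_{W(\operatorname{pa}(B))}\}+e(B_*)\bar\phi_{W(B_*)}.
\end{aligned} \tag{15}$$

We use two results of Hoeffding (1963). A centered variable with range of length $\delta$ has moment generating function at most $e^{t^2\delta^2/8}$. A centered sum of $w$ draws without replacement, from values with range of length $\delta$, has moment generating function at most $e^{t^2w\delta^2/8}$.

Given the offsets, the inner sums on the first line of (15) are independent sums of the second kind. They have $w\le|W(B)|$ and, at level $j$, range at most $\delta_j$. The pools contain at most $n$ points in total at level one, and at most $kK_{j-1}$ at level $j\ge2$.

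On the second line, at most $K_{j-1}$ terms have a parent at level $j$, and their coefficients have absolute value at most $\delta_j$. The last coefficient is at most one. Integrating first over $u_1$ and then over the offsets gives
$$\log\mathbb Ee^{t\sigma_S(\phi)}\le\frac{t^2}8\Big\{1+n\delta_1^2+(k+1)\sum_{j=2}^LK_{j-1}\delta_j^2\Big\}\le\frac{t^2V}2 .$$
This bound is uniform in the conditioning and implies both assertions. □

### A.6 CHURN OF RESERVE SPLIT

*Proof of proposition 4.2.* Compare the runs on $S$ and $S\cup\{z\}$. Sets and quotas below refer to the run on $S$.

**The affected cells.** Start with $B_L=B_*$ and $y_L=z$. Suppose the only difference at level $j$ is that $P(B_j)$ gains one point $y_j$. If $j\ge2$, let $B_{j-1}$ be the child containing $y_j$, and put $N_j=|P(B_j)\cap B_{j-1}|$. There are three cases.

- *Stop.* If $j=1$ or $N_j<k_j$, the pool $W(B_j)$ gains $y_j$, and nothing below changes.
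- *Pass.* If $N_j\ge k_j$ and $y_j$ is not withheld, the pool is unchanged, and $P(B_{j-1})$ gains $y_{j-1}=y_j$.
- *Displacement.* If $N_j\ge k_j$ and $y_j$ is withheld, it replaces one pool member $y_{j-1}$, which joins $P(B_{j-1})$.

This defines a chain of at most $L$ cells. Pools and quotas off the chain are unchanged.

Condition on the reserve sizes and on $u_2,\dots,u_L$, which determine the chain. The increments
$$I_j=\lfloor\rho|P(B_j)|+\rho+U_{B_j}\rfloor-\lfloor\rho|P(B_j)|+U_{B_j}\rfloor$$
are independent Bernoulli$(\rho)$ variables. Among the points common to the two versions of a pool, each run selects an initial segment in the order given by $u_1$. The number of these points reassigned is therefore the difference between the two segment lengths.

**Passes and displacements.** A pass reassigns $|I_j-I_{j-1}|$ points, with expectation $\kappa_\rho$. A displacement reassigns at most $|I_j-I_{j-1}|+1$ common points. Charging one more for the displaced point bounds its expected cost by $\kappa_\rho+2$. This accounts for every old point that changes pools.

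**The stop.** Write $N=|W(B_j)|$, $w=w(B_j)$, and $I=I_j$. Given the offsets, the added point is selected with probability $(w+I)/(N+1)$. One old pool member is reassigned exactly when that selection indicator differs from $I$, and otherwise none is. The expected cost is
$$\frac{\mathbb E\{I(N-w)+(1-I)w\}}{N+1}=\frac{\kappa_\rho N-2\operatorname{Cov}(I,w)}{N+1}. \tag{16}$$
Let $f$ be the fractional part of $\rho|P(B_j)|$. The children's offsets are independent of $U_{B_j}$, so
$$\operatorname{Cov}(I,w)=\operatorname{Cov}\{I,m(B_j)\}=(f+\rho-1)_+-\rho f\ge-\rho(1-\rho).$$
Thus (16) is at most $\kappa_\rho$. Removing the conditioning gives
$$\mathbb E\chi_z(S)\le L\kappa_\rho+2\,\mathbb E(\text{number of displacements}). \tag{17}$$

**Counting displacements.** Suppose the chain reaches level $j\ge2$. Given $k_j$ and the withholding variables of all higher levels, a displacement has probability
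$$\mathbf 1\{k_j\le N_j\}\,\frac{k_j}{N_j+1}. \tag{18}$$

In case (i), write $k$ for the common reserve size. Along the chain, $N_{j-1}\le|P(B_{j-1})|=N_j-k$. The values $N_j\ge k$, read in increasing order, are therefore at least $k,2k,3k,\dots$. The probabilities (18) sum to at most $1+\log L$ on every chain.

In case (ii), $k_j$ is independent of the withholding variables of higher levels, which determine $N_j$. The possible values of $k_j$ not exceeding $N_j$ sum to at most $2N_j$. The average of (18) is thus at most $2/D$.

Substitution in (17) proves both claims. □

### A.7 UPPER BOUNDS IN SECTION 2

By (5) and proposition 4.1, Reserve Split has $\mathrm{Err}_n=O(V/n^2)$.

*Theorem 2.2.* Let $K_j$ be the least power of two with $K_j\ge n^{s_{L-j}/s_L}$. Since $s_{i+1}=1+\beta s_i$, every summand in (9) is $O(n^{1/s_L})$. Use proposition 4.2(ii) with a fixed $D$ such that $4L/D\le\kappa-L\kappa_\rho$. The reserve sizes are then bounded, so $V=O(n^{1/s_L})$, and the churn is at most $\kappa$.

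*Theorem 2.3.* Put $\gamma=d/2$ and $\mu_j=\gamma^j+j$. Let $L\ge1$ be the least index with $\mu_L\ge\log_2n$. Let $K_j$ be the least power of two with $K_j\ge\max\{1,n2^{-\mu_j}\}$. Then $K_L=1$, and $K_j\le2n2^{-\mu_j}$ for $0\le j<L$. Hence
$$K_{j-1}K_j^{-\beta}\le2n^{1-\beta}2^{\beta\mu_j-\mu_{j-1}}=4n^{1-\beta}2^{-(1-\beta)j}.$$
With reserve sizes $\lceil1/\rho\rceil$, summing gives $V=O(n^{1-\beta})$. Since $L\le\log\log n/\log\gamma+O(1)$, proposition 4.2(i) gives (3).

This construction allows any real $n\ge2$. To obtain one rule for all sizes, add an independent $U\sim\mathrm{Unif}[0,1)$ to the seed. On a data set $S$, use the construction whose parameter is the least number $2^{i+U}\ge|S|$ with $i\ge1$ an integer. An insertion into a nonempty $S$ changes this parameter with probability at most $\log_2(1+1/|S|)\le2/|S|$. Such a change reassigns at most $|S|$ points. The churn bound therefore increases by at most two, and the error keeps its order.

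*Theorem 2.4.* Let $a>1$, and let $M$ be the least power of two with $M\ge(\log n)^{a-1}$. Take $L=\lceil\log_Mn\rceil$, $K_j=M^{L-j}$, and reserve sizes $\lceil1/\rho\rceil$. Then $V=O(LM)=o\{(\log n)^a\}$, and the churn is $O(L)=O(\log n/\log\log n)$. □

### A.8 LOWER BOUNDS IN SECTION 2

For $5n/8\le t\le3n/4$, both $|S_t|$ and $|S_t\setminus\{z\}|$ lie in $[n/2,n-1]$, except with probability $e^{-\Omega(n)}$. On the exceptional event, $\chi_z(S_t)$ and $|\sigma_{S_t}(\phi)|$ are at most $|\Lambda|\le(2n)^d$. By (5), assumption (6) therefore holds whenever
$$\kappa\ge\mathrm{Churn}_n+1/n,\qquad v\ge n^2\,\mathrm{Err}_n+3. \tag{19}$$

*Theorem 2.2.* Suppose $\mathrm{Churn}_n\le\kappa'$ for a fixed $\kappa'<(L+1)\kappa_\rho$. Choose a fixed $\eta\in(0,1/8]$ such that
$$\kappa:=\kappa'+\eta<(L+1)(\kappa_\rho-C\eta),$$
where $C$ is the constant in theorem 3.3. Put $\Gamma=(1+\kappa)\eta^{-3}$. If $L=0$, condition (8) reads $n\ge\Gamma$, and theorem 3.3 gives a contradiction. This proves the last assertion of theorem 2.2.

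Now let $L\ge1$, and suppose $n^2\mathrm{Err}_n+3\le v:=\varepsilon n^{1/s_L}$ for a fixed $\varepsilon>0$. Let $K_L$ be the least power of $2^d$ that is at least $\Gamma$. For $j=L,\dots,2$, let $K_{j-1}$ be the least power of $2^d$ that is at least $\Gamma vK_j^\beta$. Induction gives $K_j\asymp v^{s_{L-j}}$ for $1\le j\le L$, with constants independent of $\varepsilon$.

These scales are admissible for large $n$. By construction, they satisfy (8) for $j\ge2$. For $j=1$,
$$\Gamma vK_1^\beta=O(v^{s_L})=O(\varepsilon^{s_L}n),$$
which is at most $n$ when $\varepsilon$ is small enough. Theorem 3.3 again gives a contradiction. Hence $\mathrm{Err}_n=\Omega(n^{-2+1/s_L})$.

*Theorems 2.3 and 2.4.* Suppose $\mathrm{Err}_n\le n^{-1-\beta}(\log n)^a$. We may assume $\mathrm{Churn}_n\le\log n$, since otherwise both lower bounds hold. Take
$$\kappa=\mathrm{Churn}_n+1/n,\qquad v=2n^{1-\beta}(\log n)^a,\qquad\eta=1/\log n .$$
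Then (19) holds. With $\Gamma=(1+\kappa)\eta^{-3}$ and $Y=(\log n)^{a+5}$, we have $\Gamma v\le2^{-d}Yn^{1-\beta}$ for large $n$.

Put $\gamma=d/2$, $M_0=1$, and
$$M_j=(YM_{j-1})^\gamma=Y^{\gamma+\dots+\gamma^j}.$$
Let $L$ be the largest index with $M_L\le\sqrt n$. For $1\le j\le L$, let $K_j$ be the largest power of $2^d$ not exceeding $n/M_j$. Since $M_j\ge YM_{j-1}$, these scales are admissible. Moreover,
$$\Gamma vK_j^\beta\le2^{-d}YnM_j^{-\beta}=2^{-d}n/M_{j-1}\le K_{j-1},\qquad K_L\ge2^{-d}\sqrt n\ge\Gamma .$$
Thus (8) holds, and theorem 3.3 gives
$$\mathrm{Churn}_n\ge(L+1)(\kappa_\rho-C/\log n)-1/n .$$

For $d\ge3$, the definition of $L$ gives $L=\log\log n/\log\gamma-O(\log\log\log n)$, which proves (4). For $d=2$, it gives $L=\lfloor\log n/\{2(a+5)\log\log n\}\rfloor$, which proves the lower bound in theorem 2.4. □
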